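# A proof without paths of rapid mixing for an exponentially weighted aggregation chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard and Yang (2019) (= PY) constructed a Metropolis-Hastings chain for exponentially weighted aggregation in a regression with $p$ predictors, at most $s^*$ of them active. They used the path method to bound its inverse spectral gap by $60ps^*$.

This note gives a shorter proof, which yields the bound $8p$. Paths, their lengths and their loadings are replaced by the inequality $(u+v)^2\le 2u^2+2v^2$ and the fact that the rows of the proposal matrix sum to one. A numerical condition used tacitly by PY is made explicit, in weaker form, and an example shows that it cannot be omitted.

## 1 Introduction

Suppose $\pi$ is a strictly positive probability measure on a finite set $\mathbb S$ that is too large to enumerate. The Metropolis-Hastings (M-H) method needs only ratios of values of $\pi$ to produce approximate samples. It turns a proposal transition matrix $R$ into a $\pi$-reversible transition matrix $P$, with

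$$
\pi(S)P(S,S')=Q\{S,S'\}:=\min\{\pi(S)R(S,S'),\ \pi(S')R(S',S)\}\qquad\text{for }S\ne S'. \tag{1}
$$

The spectral gap of $P$ controls how long the chain must run.

Yang, Wainwright, and Jordan (2016) (= YWJ) bounded this gap for a variable selection problem. They mapped each wrong model to a much more probable neighbor, iterated the map to build paths, and applied the path bound of Sinclair (1992). PY adapted that plan to the aggregation estimators of Rigollet and Tsybakov (2012), using a chain that can jump from any large model to a preliminary estimate $\widehat T$. After estimating ratios of probabilities, their proof builds a tree, bounds its diameter, bounds the mass of every subtree by counting, and deduces the loading of each edge.

The closest later results are those of Zhou and Smith (2022, Lemma 3) and Zhou and Chang (2023, Section 2); see also Chang and Zhou (2024). They used weighted paths to remove the path length from bounds of the YWJ type, so the idea that this factor is dispensable is theirs. Their hypotheses compare a probability ratio with the size of the largest neighborhood. That does not directly cover the PY chain, in which $\widehat T$ has exponentially many neighbors.

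This note keeps the YWJ idea of a map but never iterates it. Lemma 1 passes directly from ratios of probabilities to the spectral gap, treating single flips and long jumps alike. Three short ratio estimates then finish the proof. The only outside fact needed for the gap is its variational characterization.

The PY statement needs one correction. Their proof of their Lemma 3 uses the inequality $\frac72D\log p-2/\beta\ge\frac12D\log p$ for the tuning constants $\beta$ and $D$. This amounts to $\beta D\log p\ge2/3$, which their stated assumptions do not imply. Theorem 1 below includes a weaker condition, as assumption (iii). Section 7 shows that, with no such condition, the bound $60ps^*$ is false.

## 2 Mixing times and a one-step criterion

Write $\pi f$ for $\sum_S\pi(S)f(S)$. The spectral gap, one minus the second largest eigenvalue of $P$, is given by

$$
\operatorname{gap}(P)=\min_{f\text{ nonconstant}}\frac{\mathcal D(f)}{\operatorname{var}_\pi(f)}
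\qquad\text{where }\mathcal D(f)=\sum_{\{S,S'\}}Q\{S,S'\}\,\bigl(f(S)-f(S')\bigr)^2 . \tag{2}
$$

The sum runs over unordered pairs of distinct states.

When the gap is positive, Proposition 3 of Diaconis and Stroock (1991), applied to the lazy chain $\widetilde P=(I+P)/2$, gives

$$
2\bigl\|\widetilde P^{\,t}(S_0,\cdot)-\pi\bigr\|_{\rm TV}\le \pi(S_0)^{-1/2}\exp\bigl(-t\operatorname{gap}(P)/2\bigr). \tag{3}
$$

Inequality (3) is used only in Section 6.

**Lemma 1.** *Suppose there are a state $T$, a map $\mathcal G:\mathbb S\setminus\{T\}\to\mathbb S$ and a constant $\delta\in(0,1]$ such that*

$$
R(S,\mathcal GS)\ge\delta\qquad\text{and}\qquad \pi(\mathcal GS)\,R(\mathcal GS,S)\ge4\pi(S)\qquad\text{for all }S\neq T. \tag{4}
$$

*Then $\operatorname{gap}(P)\ge\delta/4$ and $\pi(T)\ge3/4$.*

*Proof.* The rows of $R$ sum to one. Thus, for each nonnegative function $h$,

$$
\sum_{S\ne T}\pi(S)h(\mathcal GS)\le\frac14\sum_{A\in\mathbb S}\pi(A)h(A)\sum_{S:\,\mathcal GS=A}R(A,S)\le\frac14\,\pi h. \tag{5}
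$$

The choice $h\equiv1$ gives $\pi(T)\ge3/4$.

By (1) and (4), $Q\{S,\mathcal GS\}\ge\delta\pi(S)$. The pairs $\{S,\mathcal GS\}$ are all different, because $S$ is always the less probable member. For any $f$ with $f(T)=0$, inequality (5) with $h=f^2$ therefore gives

$$
\pi f^2\le2\sum_{S\ne T}\pi(S)\bigl(f(S)-f(\mathcal GS)\bigr)^2+2\sum_{S\ne T}\pi(S)f(\mathcal GS)^2
\le\frac2\delta\,\mathcal D(f)+\frac12\,\pi f^2 .
$$

Hence $\operatorname{var}_\pi(f)\le\pi f^2\le(4/\delta)\mathcal D(f)$. Adding a constant to $f$ does not change the ratio in (2), so the condition $f(T)=0$ loses nothing. ∎

Absorbing a term into the left-hand side in this way is a familiar device from proofs of Hardy's inequality. For the use of discrete Hardy inequalities to bound spectral gaps, see Miclo (1999).

## 3 The Metropolis-Hastings chain

The model and the chain are those of PY. The data are $Y=X\theta+\epsilon$, where $X$ is an $n\times p$ matrix with columns $X_j$. The support $T$ of $\theta$ has size at most $s^*$, a positive integer. The states are the subsets $S$ of $\{1,\dots,p\}$. Let $X_S$ be the submatrix with columns indexed by $S$, and let $\Phi_S$ be the orthogonal projection onto their span.

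For positive constants $\beta$ and $D$, the aggregation weights are $\pi(S)\propto\exp(G(S)-m(S))$, where

$$
G(S)=\frac{\|\Phi_SY\|^2}{\beta},\qquad
m(S)=D|S|\log p+\frac{2\operatorname{trace}(\Phi_S)}\beta+\frac{4n}\beta\,\mathbf 1\{|S|>4s^*\}.
$$

A *single flip* changes the membership of one uniformly chosen index. Given an estimate $\widehat T$ with $|\widehat T|\le2s^*$, the proposal has three rules.

- **(R1)** From $S\ne\widehat T$ with $|S|\le3s^*$, propose a single flip.
- **(R2)** From $S$ with $|S|>3s^*$, toss a fair coin to choose between a single flip and a jump to $\widehat T$.
- **(R3)** From $\widehat T$, toss a fair coin to choose between a single flip and a jump. For the jump, draw $k$ uniformly from $\{3s^*+1,\dots,p\}$, then draw a set of size $k$ uniformly.

Rule (R3) presupposes $p>3s^*$, so $p\ge4$. Only the following properties of $R$ will matter:

$$
\begin{aligned}
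&R(S,S')\ge\frac1{2p}&&\text{if $S$ and $S'$ differ in one index},\\
&R(S,\widehat T)\ge\frac12\quad\text{and}\quad R(\widehat T,S)\ge\frac1{2p^{|S|+1}}&&\text{if }|S|>3s^*.
\end{aligned} \tag{6}
$$

## 4 A lower bound on the spectral gap

For positive constants $c$, $L$ and $\nu$, let $\mathcal H_n$ be the intersection of the three PY events

$$
\begin{aligned}
\mathcal A_n&=\bigl\{|\widehat T|\le2s^*,\ \|(I-\Phi_{\widehat T})X\theta\|^2\le cs^*\log p\bigr\},\\
\mathcal E_n&=\Bigl\{\max_{|S|<6s^*,\ j\notin S}\langle(I-\Phi_S)X_j,\epsilon\rangle^2\le nL\nu\log p\Bigr\},\\
\mathcal F_n&=\bigl\{\|\epsilon\|^2\le2n\bigr\}.
\end{aligned}
$$

PY discuss conditions under which $\mathcal H_n$ has high probability. The theorem itself is a deterministic assertion about that event.

**Theorem 1.** *Assume*

- *(i) $\|X_j\|^2=n$ for every $j$, and $\|X_Sw\|^2\ge n\nu\|w\|^2$ whenever $|S|\le6s^*$ and $w\in\mathbb R^S$;*
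- *(ii) $\min_{j\in T}\theta_j^2\ge\theta_{\min}^2\ge(8\beta D\log p)/(n\nu^2)$;*
- *(iii) $n\nu^2\theta_{\min}^2\ge5$.*

*If*

$$
D\ge4+(4L+2c)/\beta \tag{7}
$$

*then $1/\operatorname{gap}(P)\le8p$ on $\mathcal H_n$. In particular, $1/\operatorname{gap}(P)\le60ps^*$.*

Assumptions (i), (ii) and (7) are those of PY, with the same constants. Assumption (iii) follows from (ii) under their tacit inequality $\beta D\log p\ge2/3$. By (7), that inequality is automatic whenever $\beta+L+c/2\ge1/8$. In particular, (iii) adds nothing in the Bayesian case $\beta=2$.

From here through Section 6, assume the hypotheses of the theorem and work on $\mathcal H_n$. The next lemma, proved in Section 5, supplies the map $\mathcal G$.

**Lemma 2.** *Let $S\ne T$.*

- *(a) If $|S|<4s^*$ then $\pi(S')\ge p^4\pi(S)$ for some $S'$ that differs from $S$ in one index.*
- *(b) If $|S|\ge4s^*$ then $\pi(\widehat T)\ge p^{2|S|}\pi(S)$.*

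*Proof of Theorem 1.* Put $\mathcal GS=S'$ in case (a) and $\mathcal GS=\widehat T$ in case (b). By (6), $R(S,\mathcal GS)\ge1/(2p)$. Also by (6), the ratio $\pi(\mathcal GS)R(\mathcal GS,S)/\pi(S)$ is at least $p^3/2$ in case (a) and at least $p^{|S|-1}/2\ge p^3/2$ in case (b). As $p^3/2\ge4$, Lemma 1 applies with $\delta=1/(2p)$. ∎

## 5 Proof of the technical lemma

The deletion and addition moves below come from YWJ. The noise bound (9) and the comparison (10) come from PY. The index to add is found by the usual residual correlation argument for greedy regression, as in Zhang (2009).

For $b\in\mathbb R^p$ with support $B$, the vector $(I-\Phi_A)Xb$ is a combination of the columns indexed by $A\cup B$, with coefficient $b_j$ for each $j\notin A$. Assumption (i) therefore gives

$$
\|(I-\Phi_A)Xb\|^2\ge n\nu\sum_{j\notin A}b_j^2\qquad\text{if }|A\cup B|\le6s^*. \tag{8}
$$

In particular, if $|A|<6s^*$ and $j\notin A$ then $z=(I-\Phi_A)X_j$ has $n\nu\le\|z\|^2\le n$. The matrix $\Phi_{A\cup\{j\}}-\Phi_A$ projects onto the line through $z$, and $\langle z,\epsilon\rangle^2/\|z\|^2\le L\log p$ on $\mathcal E_n$. Adding indices one at a time and using Pythagoras' theorem, we get

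$$
\|(\Phi_B-\Phi_A)\epsilon\|^2\le|B\setminus A|\,L\log p\qquad\text{if }A\subseteq B\text{ and }|B|\le6s^*. \tag{9}
$$

Note also that $\beta(G(B)-G(A))=\|(\Phi_B-\Phi_A)Y\|^2$ whenever $A\subseteq B$.

*Proof of Lemma 2(a) when $S\supseteq T$.* Form $S'$ by deleting any index in $S\setminus T$. Both sets contain $T$, so $(\Phi_S-\Phi_{S'})X\theta=0$. By (9) and (7),

$$
\log\frac{\pi(S')}{\pi(S)}\ge D\log p-\frac{\|(\Phi_S-\Phi_{S'})\epsilon\|^2}{\beta}\ge(D-L/\beta)\log p\ge4\log p. \qquad ∎
$$

*Proof of Lemma 2(a) when $S\not\supseteq T$.* Let $r=(I-\Phi_S)X\theta$. Since $|S\cup T|\le5s^*$, inequality (8) gives

$$
\sum_{j\in T\setminus S}\theta_j\langle X_j,r\rangle=\|r\|^2\ge n\nu\sum_{j\in T\setminus S}\theta_j^2 .
$$

Some $j$ in $T\setminus S$ must then have $|\langle X_j,r\rangle|\ge n\nu|\theta_j|$. Put $S'=S\cup\{j\}$ and $\Psi=\Phi_{S'}-\Phi_S$, and write $a=n\nu^2\theta_{\min}^2$. Then

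$$
\|\Psi X\theta\|^2=\frac{\langle X_j,r\rangle^2}{\|(I-\Phi_S)X_j\|^2}\ge a .
$$

By (9), (7) and (ii), in that order, $\|\Psi\epsilon\|^2\le L\log p\le\frac14\beta D\log p\le a/32$. The triangle inequality gives

$$
\beta\bigl(G(S')-G(S)\bigr)=\|\Psi Y\|^2\ge\bigl(1-32^{-1/2}\bigr)^2a\ge 2a/3 .
$$

Because $|S'|\le4s^*$, the indicator in $m$ vanishes at both sets. By (ii) and (iii),

$$
\beta\bigl(m(S')-m(S)\bigr)=\beta D\log p+2\le a/8+2a/5 .
$$

As $\frac23-\frac18-\frac25>\frac18$, it follows that $\log(\pi(S')/\pi(S))\ge a/(8\beta)\ge D\log p\ge4\log p$. ∎

*Proof of Lemma 2(b).* For an arbitrary state $S$, put $\Psi=\Phi_{S\cup\widehat T}-\Phi_{\widehat T}$. We have $G(S)\le G(S\cup\widehat T)$ and $\|\Psi X\theta\|\le\|(I-\Phi_{\widehat T})X\theta\|$. Thus, on $\mathcal A_n$,

$$
\beta\bigl(G(S)-G(\widehat T)\bigr)\le\|\Psi Y\|^2\le2cs^*\log p+2\|\Psi\epsilon\|^2. \tag{10}
$$

Now suppose $k=|S|\ge4s^*$. Use (9) if $k=4s^*$, and $\mathcal F_n$ if $k>4s^*$, to get

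$$
2\|\Psi\epsilon\|^2\le8Ls^*\log p+4n\mathbf 1\{k>4s^*\}.
$$

Assumption (i) gives $\operatorname{trace}(\Phi_S)\ge4s^*\ge\operatorname{trace}(\Phi_{\widehat T})$. Also $|\widehat T|\le k/2$, so

$$
m(S)-m(\widehat T)\ge\tfrac12Dk\log p+(4n/\beta)\mathbf 1\{k>4s^*\}.
$$

The two indicator terms cancel in the log ratio. With $s^*\le k/4$ and (7), we are left with

$$
\log\frac{\pi(\widehat T)}{\pi(S)}\ge\frac k2\Bigl(D-\frac{4L+c}\beta\Bigr)\log p\ge2k\log p. \qquad ∎
$$

The proof of Theorem 1 is now complete.

## 6 An upper bound on the mixing time

The mixing time from $\widehat T$ follows without any further summation over states.

**Theorem 2.** *Under the assumptions of Theorem 1, on $\mathcal H_n$, and for $0<\eta\le1/2$, we have $\|\widetilde P^{\,t}(\widehat T,\cdot)-\pi\|_{\rm TV}\le\eta$ for every integer*

$$
t\ge8p\Bigl(2\log\frac1{2\eta}+3Ds^*\log p+\frac{4s^*}\beta\Bigr).
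$$

*Proof.* Take $S=T$ in (10), then use (9) and (7):

$$
G(T)-G(\widehat T)\le\frac{2c+2L}{\beta}\,s^*\log p\le(D-4)s^*\log p .
$$

Also $m(\widehat T)-m(T)\le2Ds^*\log p+4s^*/\beta$. Lemma 1 gives $\log(1/\pi(T))\le\log(4/3)\le4s^*\log p$. These three inequalities add up to

$$
\log\bigl(1/\pi(\widehat T)\bigr)\le3Ds^*\log p+4s^*/\beta .
$$

Substitute this bound and that of Theorem 1 into (3). ∎

When $\beta D\log p\ge2/3$, the threshold for $t$ is at most $16p\log\frac1{2\eta}+72Dps^*\log p$. This implies the bound $120ps^*\bigl(\log\frac1{2\eta}+2Ds^*\log p\bigr)$ of PY's Theorem 2, with a factor $s^*$ to spare.

## 7 The need for assumption (iii)

The trace term charges $2/\beta$ for each predictor. If $\beta$, $L$ and $c$ are all small, assumption (ii) allows signals too weak to pay that charge.

For an example, take $n=p=7$ and $s^*=2$. Choose $X$ so that $X^\top X/n$ is the identity matrix except for entries $-1/2$ in positions $(1,2)$ and $(2,1)$. Then (i) holds with $\nu=1/2$. Let

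$$
T=\widehat T=\{1,2\},\qquad\theta_1=\theta_2=\theta_{\min}=2/\sqrt n,\qquad\epsilon=0,\qquad L=c=\beta,\qquad D=10 .
$$

The event $\mathcal H_n$ occurs and (7) holds. So does (ii), once $80\beta\log7\le1$.

The value of $\|\Phi_SY\|^2$ is $0$, $1$ or $4$ according as $|S\cap T|$ is $0$, $1$ or $2$. In the formula

$$
\pi(S)\propto7^{-10|S|}\exp\bigl((\|\Phi_SY\|^2-2|S|)/\beta\bigr),
$$

the exponential factor is therefore $1$ at $\emptyset$ and at $T$, and at most $e^{-1/\beta}$ elsewhere. As $\beta\to0$, both $\pi(\emptyset)$ and $\pi(T)$ have positive limits, while the remaining mass tends to zero.

Let $f$ be the indicator of the state $\emptyset$. Its variance has a positive limit. No proposal joins $\emptyset$ to $T$, so $\mathcal D(f)\le\pi(\mathbb S\setminus\{\emptyset,T\})\to0$. By (2) the gap tends to zero, although $60ps^*$ stays fixed.

For each small $\beta$ the failure persists, by continuity, for all $\epsilon$ near zero. It thus has positive probability under Gaussian noise.
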